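# IMPROVEMENT STEPS FOR COMPACT ACTION MULTICHAIN MARKOV DECISION CHAINS: A BOUND DOUBLY LOGARITHMIC IN THE HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With compact action sets, Howard's procedure can converge to a wrong average reward. We determine what its maximization step can achieve when the trial vectors are chosen freely. Consider any chain with $n$ states, compact action sets, continuous data and normalized rewards. Then $O(n^7(\log 1/\varepsilon+\log\log T))$ steps yield a stationary policy whose average reward is, in every state, at most $\varepsilon$ below that of any stationary policy with horizon (a mean hitting time) at most $T$. The remaining work is polynomial in exact real arithmetic with square roots. Nothing is assumed about the chain structure or the optimality equations. For fixed $n\ge4$ and $T\ge1/\varepsilon$, no deterministic procedure achieves a smaller order. A version that is given no horizon stops on every chain, with an $\varepsilon$-optimal policy and a certificate. For normalized discounted rewards the bound holds with $T=1/(1-\beta)$.

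## 1. INTRODUCTION.

When action sets are infinite, a Markov decision chain cannot be read from a table. What is usually available is the maximization over actions on which Howard's policy improvement procedure [1] is built. For discounted rewards that procedure still converges [2]. For average rewards, Hordijk and Puterman [3] studied the unichain case. Golubin [4] gave a counter example to one of their results and proved convergence when some state is recurrent under every policy. Dekker [5] showed that in the multichain case the procedure can improve forever and yet converge to a submaximal value, although an optimal policy exists. His example raises two questions. Do the same maximizations, applied to other vectors, solve every compact action chain? If so, how many are needed?

Optimal policies need not exist [6], and the optimality equations are solvable only under further conditions [7]. Stationary $\varepsilon$-optimal policies always exist ([8],[9]). Leizarowitz [10] gave an algorithm for them, but we know of no bound on its cost. Wang and Atia [11] recently gave a convergent iteration for a robust multichain model. It assumes that the optimality equations are solvable, and its gain estimate can converge with an arbitrarily small algebraic exponent. For a discount factor $\beta$, a direct use of the ellipsoid method [12] gives a number of maximizations proportional to the logarithm of the horizon $1/(1-\beta)$.

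We answer both questions. The maximizations always suffice, and for a fixed number $n\ge 4$ of states their number has order $\log 1/\varepsilon+\log\log T$ when $T\ge1/\varepsilon$. Here $T$ bounds only the horizon of the policies with which we compare; other policies may be arbitrarily slow. Theorems 1 and 2 give the upper bound for discounted and average rewards. In particular, whenever a stationary optimal policy exists, as in Dekker's example, we obtain eventual geometric convergence at a rate depending only on $n$. Theorem 3 adds a stopping rule that works on every chain. Theorem 4 gives the lower bound.

The main device is to raise all transition probabilities to a small power, which makes the problem well conditioned, and then to square them repeatedly. The modified action sets are not accessible to us. They are searched through the original maximization, by deforming the gaps between the components of the trial vector.

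Several ingredients are borrowed. Doubling an exponent is analogous to bit scaling in network problems [13]. Recovering a solution from the constraints met by the ellipsoid method is from [12]. Treating closed sets first and the passage to them afterwards goes back at least to [6]. That only the relative precision of small probabilities matters is known from stochastic games ([14],[15],[16]). For finite action sets given as tables, polynomial approximation of concurrent games [17] and strongly polynomial linear programming [18] have recently been announced, and we claim nothing new for that setting. Theorem 4 shows that no bound free of the data exists when the actions are reached only through maximization.

## 2. THE MODEL.

Let $E$ be a set of $n$ states. In state $i$, an action $a$ from a nonempty compact set $A(i)$ earns $r_i(a)$ and leads to $j$ with probability $P_{ij}(a)$. Both are continuous in $a$. After an affine change of the rewards we have $0\le r_i(a)\le\frac12$. We identify an action with its data and write $P_i(a)x=\sum_jP_{ij}(a)x_j$. Vector inequalities are componentwise. Logarithms have base 2 unless indicated, and tolerances $\varepsilon,\eta$ lie in $(0,\frac14]$.

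Policies are stationary and deterministic. A policy $f$ has transition matrix $P(f)$, stationary matrix $\Pi(f)$ and average reward $g(f)=\Pi(f)r(f)$. Put $g_i^*=\sup_fg_i(f)$.

An *improvement step* with trial vectors $x,y\in\mathbb R^E$ returns, for every $i$, an action that

$$\text{maximizes } r_i(a)+P_i(a)y\ \text{ among the maximizers of } P_i(a)x .\tag{1}$$

Ties are broken arbitrarily. Howard's procedure takes for $x$ and $y$ the average reward and the relative values of the current policy.

A *procedure* knows $n$ and learns about the chain only through improvement steps. In between it uses exact real arithmetic, comparisons and square roots, at unit cost. *Polynomial work* means that the number of these operations is polynomial in the stated bound on the number of steps.

The *horizon* $\tau(f)$ is defined as follows. Choose one state from each minimal closed set of $f$, and take the largest mean time to hit the chosen set, over all initial states. Then $\tau(f)$ is the minimum of this quantity over all choices. It is finite for every $f$.

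For $\beta=1-\delta$, let $u(f)=\delta(I-\beta P(f))^{-1}r(f)$ be the normalized discounted reward, and $u^*$ its maximum over $f$. If $C$ is a minimal closed set of $f$, with stationary distribution $\pi$ and average reward $g_C$, then

$$\pi u(f)=g_C,\qquad |u_i(f)-g_C|\le\delta\tau(f)\quad(i\in C).\tag{2}$$

The first relation follows from $\pi(I-\beta P(f))=\delta\pi$. For the second, let $c$ be the chosen state of $C$ and $\sigma$ its hitting time. Then $u_i-u_c=\delta\,\mathbb E_i\sum_{s<\sigma}\beta^s(r_{X_s}-u_c)$, which is at most $\delta\tau(f)/2$ in absolute value. So the values of $u(f)$ on $C$ differ by at most $\delta\tau(f)$, and $g_C$ is an average of them.

## 3. SUPERHARMONIC PROFILES AND POWERS OF THE RATES.

All our subproblems have one form. A *rate model* has a set $J$ of $m$ states, $1\le m\le n$, and two further nodes $\bot$ and $\top$. Each $i\in J$ has a set of *rows* $q=(q_j)_{j\ne i}$ of nonnegative rates to the other nodes. A *profile* is a function $z$ from the nodes to $[0,1]$ with $z_\bot=0$ and $z_\top=1$. For $t>0$, let $K_t$ be the set of profiles with

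$$\sum_jq_j^{\,t}(z_i-z_j)\ge0\quad\text{for every } i\in J\text{ and every row } q \text{ of } i.\tag{3}$$

We call the left-hand side the *slack*.

The set $K_t$ is compact, convex and closed under componentwise minima. It contains the profile $e$ that equals 1 on $J$. Hence $K_1$ has a least element $z^*$. For distinct nodes define the *widths*

$$D_t(i,j)=\max_{z\in K_t}|z_i-z_j| .$$

Since $D_t(i,\bot)=1$, the word *pair* will refer to two distinct nodes of $J\cup\{\top\}$. Put $N=n+1$ and $\Lambda=N^{2N+1}$.

Let $z$ be a profile and $s>0$. Let $\Delta_1,\dots,\Delta_p$, with $p\le N$, be the gaps between consecutive distinct values of $z$, numbered upwards from 0. Put $\theta=N^{-2-2s}$. Define $\Phi_s(z)$ as the profile that has the same order and ties as $z$, and gaps proportional to $\theta^l\Delta_l^s$.

**LEMMA 1.** If $z$ satisfies the inequality (3) of a given row with exponent $t$, then $z'=\Phi_s(z)$ satisfies it with exponent $ts$. Moreover, for all distinct nodes $i,j$,

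$$\Lambda^{-1-s}|z_i-z_j|^s\le|z'_i-z'_j|\le\Lambda^{1+s}|z_i-z_j|^s,\tag{4}$$

$$\Lambda^{-1-s}D_t(i,j)^s\le D_{ts}(i,j)\le\Lambda^{1+s}D_t(i,j)^s.\tag{5}$$

**PROOF.** Let the row belong to state $i$, and let $z_i=\Delta_1+\dots+\Delta_k$. Expand each $z_i-z_j$ into gaps. Then (3) says that a sum of *upper terms* $q_j^t\Delta_l$, with $l>k$, is at most a sum of *lower terms* $q_j^t\Delta_l$, with $l\le k$. Each sum has at most $N^2$ terms.

Let $\mu$ be the largest lower term, or 0 if there is none. Every upper term is at most $N^2\mu$. On passing to $z'$ and exponent $ts$, each term is raised to the power $s$ and multiplied by $\theta^l$, apart from a common factor. The upper terms then add up to at most
$$N^2\theta^{k+1}(N^2\mu)^s=\theta^k\mu^s,$$
while the lower terms add up to at least $\theta^k\mu^s$. This proves the first assertion.

If $x=|z_i-z_j|$, the sum of $\theta^l\Delta_l^s$ over the gaps between $z_i$ and $z_j$ lies between $\theta^N(x/N)^s$ and $Nx^s$. The normalizing constant is such a sum with $x=1$. Division gives (4).

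Since $\Phi_s$ maps $K_t$ into $K_{ts}$, the left inequality of (5) follows. The right one is the left one with $(ts,1/s)$ in place of $(t,s)$. □

The next lemma shows that the widths determine the shape of $K_t$ up to a factor depending only on $n$.

**LEMMA 2.** There is a profile $z^\circ\in K_t$ with $N^{-2}\le z_i^\circ\le1-D_t(i,\top)/N^2$ on $J$, whose slack in each row $q$ of each state $i$ is at least
$$\frac1{2N^2}\sum_jq_j^tD_t(i,j).$$
Consequently $z^\circ+d\in K_t$ whenever $d_\bot=d_\top=0$ and $|d_i-d_j|\le D_t(i,j)/(2N^2)$ for all pairs.

**PROOF.** Fix $i\in J$ and a node $j\ne i$, and take $z\in K_t$ with $|z_i-z_j|=D_t(i,j)$. Define a profile by $\hat z_\bot=0$ and
$$\hat z_k=\min(z_k,z_i)+1-z_i\qquad(k\ne\bot).$$
If $z_k\ge z_i$, then $\hat z_k=1$. If $k$ is a state with $z_k<z_i$, then $\hat z_k-\hat z_l\ge z_k-z_l$ for all $l$. Hence $\hat z\in K_t$. Its slack in a row $q$ of $i$ is at least
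$$\sum_lq_l^t(z_i-z_l)^+\ \ge\ \tfrac12\sum_lq_l^t|z_i-z_l|\ \ge\ \tfrac12q_j^tD_t(i,j),$$
where the first inequality is (3) for $z$.

Let $z^\circ$ be the average of these $m(m+1)$ profiles $\hat z$, of $m$ profiles attaining the widths $D_t(i,\top)$, and of $e$. There are $(m+1)^2\le N^2$ profiles in all, which gives the stated bounds. The last assertion follows by substitution, since also $|d_i-d_\bot|=|d_i-d_\top|\le D_t(i,\bot)/(2N^2)$. □

## 4. THE SQUARING PROCEDURE.

We have access to a rate model through *tests*. A test of a profile either confirms that it lies in $K_1$, or returns a row whose inequality, with exponent 1, it violates. In our applications a test costs one improvement step.

We use the ellipsoid method in the following form.

**LEMMA 3.** Let $K\subset\mathbb R^m$ be compact and convex. Let $\mathcal E$ be a given ellipsoid centred at 0, such that $K\subset e+\mathcal E$ and $K$ contains a translate of $\kappa\mathcal E$. Suppose a subroutine either *accepts* a point or returns a linear inequality that the point violates and that holds on $K$. Then, for a nonconstant affine function $c$, one finds with $O(m^2\log(1/\kappa\eta))$ calls and polynomial work an accepted point $z$ with
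$$c(z)\ge(1-\eta)\max_Kc+\eta\min_Kc .$$
Accepted points need not lie in $K$.

**PROOF.** Start from $e+\mathcal E$ and submit the centre $z$ of the current ellipsoid. If it is rejected, cut through $z$ parallel to the returned inequality. If it is accepted, keep the half on which $c\ge c(z)$. A half-ellipsoid can be enclosed, in $O(m^2)$ operations, in an ellipsoid whose volume is at most $\exp(-1/(2m+2))$ times that of the whole [12].

Let $\bar z$ maximize $c$ on $K$. After a prescribed number $O(m^2\log(1/\kappa\eta))$ of cuts, the volume is less than that of $(1-\eta)\bar z+\eta K\subset K$. Some point of this set has then been cut off, necessarily at an accepted centre with a larger value of $c$. Take the best accepted centre. □

For $t=2^{-l}$, $l\ge0$, we use the following subroutine for $K_t$. A point outside $[0,1]^J$ is rejected by a coordinate bound. For any other point $z$, test $\Phi_{1/t}(z)$.

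- If a row is returned, then by Lemma 1 the point $z$ violates the inequality of that row with exponent $t$, and we return this inequality.
- Otherwise we accept $z$.

Each power needed takes $O(l)$ squarings or square roots. For an accepted point, (4) and (5) give

$$|z_i-z_j|\le\Lambda^{1+t}D_1(i,j)^t\le\Lambda^4D_t(i,j).\tag{6}$$

The procedure maintains an estimate $U(i,j)>0$ for each pair, and the ellipsoid
$$\mathcal E_U=\Big\{d\in\mathbb R^J:\ \sum_{\text{pairs}}\frac{(d_i-d_j)^2}{U(i,j)^2}\le N^2\Big\},\qquad d_\top=0 .$$
Lemma 3 is always run with $\mathcal E_U$ and $\kappa=\Lambda^{-16}$. The input is an integer $k\ge0$ and a tolerance $\eta$.

**step 1- initialization:** set $t=2^{-k}$ and $U\equiv1$.

**step 2- measurement:** if $t=1$, go to step 4. Otherwise run Lemma 3 for $K_t$, with the subroutine above and tolerance $\frac14$, for both functions $\pm(z_i-z_j)$ of every pair. Let $W(i,j)$ be the largest value of $|z_i-z_j|$ at an accepted point, or 0 if there is none.

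**step 3- squaring:** set $U:=4\Lambda^3W^2$ and $t:=2t$, and go to step 2.

**step 4- minimization:** run Lemma 3 for $K_1$ with $c(z)=-\sum_{i\in J}z_i$ and tolerance $\eta/n$. Here test the profiles themselves, so that only members of $K_1$ are accepted.

**LEMMA 4.** Suppose that $D_{2^{-k}}(i,j)\ge\Lambda^{-15}$ for all pairs. Then the procedure uses $O(n^6(k+\log1/\eta))$ tests and polynomial work. It returns $z\in K_1$ with $\sum z_i\le\sum z_i^*+\eta$, and hence $z^*\le z\le z^*+\eta$.

**PROOF.** We show that throughout

$$D_t\le U\le\Lambda^{15}D_t.\tag{7}$$

This holds initially. Assume it for some $t$. The left inequality gives $K_t\subset e+\mathcal E_U$. By the right one, every $d\in\mathcal E_U$ has $|d_i-d_j|\le N\Lambda^{15}D_t(i,j)$. Since $2N^3\le\Lambda$, Lemma 2 gives $z^\circ+\kappa\mathcal E_U\subset K_t$. So Lemma 3 applies.

For one of the two signs, $\pm(z_i-z_j)$ has maximum $D_t(i,j)$ on $K_t$ and minimum at least $-D_t(i,j)$. Together with (6) this yields

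$$\tfrac12D_t\le W\le\Lambda^4D_t.\tag{8}$$

By (5) with $s=2$,
$$D_{2t}\le\Lambda^3D_t^2\le4\Lambda^3W^2\le4\Lambda^{11}D_t^2\le\Lambda^{15}D_{2t},$$
which is (7) for $2t$. At $t=1$, Lemma 3 gives the asserted accuracy.

Each of the $k$ measurements takes $O(n^4\log\Lambda)=O(n^6)$ tests, and step 4 takes $O(n^2\log(\Lambda n/\eta))$. □

Call a rate model *$\delta$-killed* if its row sets are nonempty and compact, all rates are at most 1, and $q_\bot\ge\delta$ in every row. A *selection* $f$ chooses one row in each state. Its value $z(f)$ is the vector of probabilities of absorption in $\top$ under the selected rates. In such a model the map
$$z_i\mapsto z_i+N^{-1}\max_q\sum_jq_j(z_j-z_i)$$
is a monotone contraction. As in discounted dynamic programming, its fixed point is $z^*$, and $z(f)\le z^*$ for all $f$, with equality for some $f$.

**LEMMA 5.** Let the model be $\delta$-killed for a given $\delta\le\frac14$, and let one row of each state be known. Then $O(n^6(\log1/\eta+\log\log1/\delta))$ tests and polynomial work give a profile $z\in K_1$ with $z\le z^*+\eta$, and a selection $f$ with $z(f)\ge z^*-\eta$.

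**PROOF.** Take $k=\lceil\log\log1/\delta\rceil$ and $t=2^{-k}$, so that $q_\bot^t\ge\frac12$. Lower one coordinate of $e$ by $1/(2N)$. The slack at that state is at least $\frac12(1-\frac1{2N})-\frac{n}{2N}>0$, so the resulting profile lies in $K_t$. Hence all widths are at least $1/(2N)$, and Lemma 4 with tolerance $\eta/2$ gives $z$.

Let $F$ be the finite model consisting of the known rows and the rows returned during this run. It is $\delta$-killed, and every answer received is also a correct answer for $F$. So the run is also a run on $F$, and the least element $z^F$ for $F$ satisfies
$$\sum z_i^F\ge\sum z_i-\eta/2\ge\sum z_i^*-\eta/2 .$$

Now treat the states of $F$ in turn. For each row of the current state, delete the other rows of that state, and estimate the sum of the components of the least element within $\eta/(2n)$ by Lemma 4. Keep the row with the best estimate. The tests for these finite models are done by inspection. Since an optimal selection exists, some row leaves the least element unchanged. So each state costs at most $\eta/(2n)$ in the sum.

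The final selection has $\sum z_i(f)\ge\sum z_i^*-\eta$. As $z(f)\le z^*$, the assertion follows. □

Call $S\subset E$ *viable* if, for every $i\in S$, the compact set $A_S(i)$ of actions that stay in $S$ with probability one is nonempty. The *discounted model on $S$* has $J=S$ and, for each $a\in A_S(i)$, the row
$$q_j=\beta P_{ij}(a),\qquad q_\top=\delta r_i(a),\qquad q_\bot=\delta(1-r_i(a)).$$
It is $(\delta/2)$-killed. Its slack at exponent 1 is $z_i-\delta r_i(a)-\beta P_i(a)z$, so $z(f)=u(f)$ on $S$. A test is the step (1) with $x$ the indicator of $S$ and $y=\beta z/\delta$ on $S$. Any such step also supplies one row for each state. Taking $S=E$, we obtain the following.

**THEOREM 1.** Let $1-\beta=\delta\le\frac14$. A policy with $u(f)\ge u^*-\varepsilon$ can be found with $O(n^6(\log1/\varepsilon+\log\log1/\delta))$ improvement steps and polynomial work. □

## 5. CONVERGENCE IN THE MULTICHAIN CASE.

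A good discounted policy may have a poor average reward, because it may leave a good set of states at a rate far below $\delta$. We therefore use the first maximization in (1) to keep sets exactly closed.

**THEOREM 2.** Given $\varepsilon$ and $T\ge4$, one can find with
$$O\big(n^7(\log1/\varepsilon+\log\log T)\big)$$
improvement steps and polynomial work a policy $f$ such that

$$g(f)\ge g(h)-\varepsilon\quad\text{for every policy } h \text{ with }\tau(h)\le T.\tag{9}$$

**PROOF.** Put $\delta=\varepsilon/(4T)$ and $\eta=\varepsilon/4$. Let $h$ be any policy with $\tau(h)\le T$. The construction will not depend on $h$.

*Closed sets.* Start with $S_1=E$. Given a nonempty viable set $S_k$, use Lemma 5 to find a policy $f_k$ on $S_k$ that is $\eta$-optimal in the discounted model on $S_k$. Let $\gamma_k$ be the smallest component of $u(f_k)$, attained at $i_k$. Let $S_{k+1}$ be the largest viable subset of $S_k\setminus\{i_k\}$. It is found in at most $n$ steps, by repeatedly deleting the states that have no action staying in the current set. The sets become empty after at most $n$ rounds. Put
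$$\Gamma_i=\max\{\gamma_k:i\in S_k\}.$$

Let $C$ be a minimal closed set of $h$, and let $k$ be the last index with $C\subset S_k$. Since $C$ is viable, $i_k\in C$. The restriction of $h$ to $C$ extends to a policy on $S_k$. By (2),

$$\Gamma_i\ge\gamma_k=u_{i_k}(f_k)\ge u_{i_k}(h)-\eta\ge g_i(h)-\delta T-\eta\qquad(i\in C).\tag{10}$$

*Reaching them.* Consider the following rate model on $E$. State $i$ has a *stopping row* $q_\top=\Gamma_i$, $q_\bot=1-\Gamma_i$. For each $a\in A(i)$ it also has the row $q_j=\beta P_{ij}(a)$, $q_\bot=\delta$. Rates not mentioned are zero. The model is $\delta$-killed, and a test is a step with $x=z$ together with a comparison of $z$ and $\Gamma$.

Find an $\eta$-optimal selection by Lemma 5, and let $z$ be its value. One competing selection follows $h$ until the first time $\sigma$ at which the state is recurrent under $h$, and then stops. By (10),

$$z_i\ge\mathbb E_i[\beta^\sigma\Gamma_{X_\sigma}]-\eta\ge\mathbb E_i\Gamma_{X_\sigma}-\delta T-\eta\ge g_i(h)-\varepsilon.\tag{11}$$

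*The policy.* Let $k(i)$ be the least index with $\gamma_{k(i)}=\Gamma_i$. The sets are nested, so $i\in S_{k(i)}$. Define $f$ as follows.

- If $z_i\le\Gamma_i$, put $f(i)=f_{k(i)}(i)$.
- If $z_i>\Gamma_i$, the selected row at $i$ comes from an action $a$ with $z_i=\beta P_i(a)z$. Put $f(i)=a$.

Let $w=\max(z,\Gamma)$. In the first case every successor $j$ of $i$ lies in $S_{k(i)}$, so $w_j\ge\Gamma_j\ge\Gamma_i=w_i$. In the second case $P_i(a)w\ge z_i/\beta>w_i$. Thus $P(f)w\ge w$, strictly at states of the second kind.

Let $C$ be a minimal closed set of $f$. Averaging with its stationary distribution shows that $P(f)w=w$ on $C$. So $C$ contains only states of the first kind, and $w=\Gamma$ is constant on $C$. Then $k(i)$ has a constant value $k$ on $C$, and $f=f_k$ there. By (2), the average reward on $C$ is at least $\gamma_k$, which is the value of $w$ on $C$.

It follows that $g(f)=\Pi(f)g(f)\ge\Pi(f)w\ge w\ge z$, and (11) gives (9). Lemma 5 was used at most $n+1$ times, which gives the count. □

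**COROLLARY.** There are an absolute constant $c>0$ and a procedure, needing no parameters, whose policy $f^{(k)}$ after $k$ improvement steps satisfies $g(f^{(k)})\to g^*$ on every chain. If some policy attains $g^*$, then for all sufficiently large $k$,
$$g(f^{(k)})\ge g^*-2^{-ck/n^7}.$$

**PROOF.** Apply Theorem 2 with $\varepsilon=2^{-L}$ and $T=2^{2^L}$ for $L=2,4,8,\dots$, and let $f^{(k)}$ be the last policy completed within $k$ steps. The runs up to $L$ take $O(n^7L)$ steps together. So for large $k$ the last completed run has $L\ge ck/n^7$. Every fixed policy $h$ eventually satisfies $\tau(h)\le T$. □

## 6. A STOPPING RULE.

In Dekker's example the improvements become tiny while the optimum is still far away. A stopping rule therefore needs an upper bound on $g^*$. As in the linear programming approach [19], call $(w,v)$ a *bounding pair* if

$$P_i(a)w\le w_i,\qquad r_i(a)+P_i(a)v\le w_i+v_i\qquad\text{for all } i\in E,\ a\in A(i).\tag{12}$$

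Multiplication by $\Pi(h)$ gives $g(h)\le\Pi(h)w\le w$ for every $h$, so $g^*\le w$. Two improvement steps verify (12).

Call a vector *$H$-separated* if any two unequal components differ by at least $1/H$. Let $H(\varepsilon)$ be the infimum of the numbers $H\ge4$ for which there are a policy $h$ and a bounding pair $(w,v)$ with

$$w\le g(h)+\varepsilon,\qquad\tau(h)\le H,\qquad0\le v\le H,\qquad w\ \ H\text{-separated}.\tag{13}$$

The next lemma is in substance known (cf. [8],[9],[20]). We include a proof.

**LEMMA 6.** $H(\varepsilon)$ is finite for every chain and every $\varepsilon$.

**PROOF.** We first show that $P_i(a)g^*\le g_i^*$. Suppose $P_i(a)g(h)>g_i(h)$, and let $h'$ be $h$ with action $a$ in state $i$. Then $P(h')g(h)\ge g(h)$, strictly at $i$. As in Theorem 2 of [5], multiplication by $\Pi(h')$ shows that $i$ is transient under $h'$. So every minimal closed set of $h'$ is one of $h$, and
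$$g(h')=\Pi(h')g(h)\ge P(h')g(h).$$
Hence $g_i^*\ge P_i(a)g(h)$ for all $h$ and $a$. By the Corollary we may let $g(h)\to g^*$.

Let $f_\delta$ be discount optimal, and put $\mu_\delta=\max_i(u_i^*-g_i^*)$ and $y=(u^*-g^*-\mu_\delta)/\delta$. The largest component of $y$ is 0. From $u^*=\delta r(f_\delta)+\beta P(f_\delta)u^*$ and $P(f_\delta)g^*\le g^*$ we get

$$y+g^*+\mu_\delta\le r(f_\delta)+\beta P(f_\delta)y.\tag{14}$$

Suppose $\mu_\delta\to\mu>0$ along a sequence $\delta\to0$. We may assume that the data of $f_\delta$ converge to those of a policy $f$, and that $y$ converges in $[-\infty,0]^E$. Let $S\neq\emptyset$ be the set on which the limit $\bar y$ is finite.

By (14), $P_{ij}(f_\delta)\to0$ for $i\in S$, $j\notin S$. So $S$ is closed under $f$. Dropping the nonpositive terms with $j\notin S$ and passing to the limit gives $\bar y+g^*+\mu\le r(f)+P(f)\bar y$ on $S$. For the stationary distribution $\pi$ of a minimal closed set in $S$, this implies $\pi g^*+\mu\le\pi g(f)$, a contradiction.

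Thus $u^*\le g^*+\varepsilon/2$ for some $\delta$. With $v=\beta u^*/\delta$ we have $r_i(a)+P_i(a)v\le u_i^*/\delta=u_i^*+v_i$. So $(g^*+\varepsilon/2,v)$ is a bounding pair. Take $h$ with $g(h)\ge g^*-\varepsilon/2$. Then (13) holds for large $H$. □

The first inequality in (12) must hold exactly and without discounting. The corresponding set $K_1$ may have no interior. We deal with this by merging states.

**LEMMA 7.** Given any rate model, $H\ge4$ and $\eta$, there is a routine that uses $O(n^7(\log1/\eta+\log\log H))$ tests and polynomial work, and either gives up or returns some $z\in K_1$. Suppose $K_1$ contains a profile $w$ that is below 1 on $J$ and $H$-separated on $J\cup\{\top\}$. Then the routine does not give up, and $z\le w+\eta$.

**PROOF.** To *merge* two states is to consider only profiles that agree on them. This gives a rate model with one state less: pool their rows, add the rates into them, and drop the rates between them. Tests carry over. We shall merge only states on which $w$ agrees, so $w$ stays in $K_1$.

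Take $k=\lceil\log\log H\rceil$, $t=2^{-k}$ and $\rho=\Lambda^{-3}$. In the current model, (5) gives

$$D_t(i,j)\ge\Lambda^{-2}H^{-t}\ge\rho\quad\text{for each pair with } w_i\ne w_j.\tag{15}$$

Carry out step 2 once, with $U\equiv1$. It has a prescribed length, and (6) holds whether or not (7) does. If $W\ge\Lambda^{-11}$ for all pairs, then $D_t\ge\Lambda^{-15}$ by (6). Lemma 4 then gives $z\le z^*+\eta\le w+\eta$, and we are done.

Otherwise let $F$ be the finite model of the rows returned in this measurement, with sets $K_t^F$ and widths $D_t^F$. The measurement is also a measurement on $F$. If all $D_t^F$ were at least $2\Lambda^{-11}$, then (7) and (8) would hold for $F$ and give $W\ge\Lambda^{-11}$. Hence

$$D_t^F(i,j)<2\Lambda^{-11}\quad\text{for some pair}.\tag{16}$$

To locate a narrow pair, form a finite model $F'$ as follows. Replace each row $q$ of $F$ by $(q_j^t/\sum_lq_l^t)_j$, and add $\xi=\Lambda^{-5}$ to its rate to $\bot$. The denominators are positive, since each row was violated by some profile. Let $D'$ denote the widths of $F'$ at exponent 1. Then $D'\ge D_t^F\ge D_t$.

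We claim that $D'<\rho/2$ for some pair. If not, Lemma 2 for $F'$ gives a profile whose slacks, and whose distances from 0 and 1 on $J$, are all at least $\rho/(4N^2)\ge2\xi$. Removing the added rate lowers a slack by at most $\xi$. Moving one coordinate by $\pm\xi$ then lowers it by at most $\xi$ more. All profiles obtained by such a move therefore lie in $K_t^F$. So $D_t^F\ge\xi$ for all pairs, contrary to (16).

Lowering one coordinate of $e$ by $\xi/2$ gives a feasible profile for $F'$, so $D'\ge\xi/2\ge\Lambda^{-15}$. Thus (7) holds for $F'$ at exponent 1 with $U\equiv1$. Measure its widths as in step 2, testing by inspection and accepting only feasible profiles. This gives numbers $W'$ with $D'/2\le W'\le D'$.

Choose a pair with $W'<\rho/2$. It has $D_t\le D'<\rho$. If it contains $\top$, give up. Otherwise merge its two states and start again. When $w$ exists, (15) shows that $w$ agrees on the pair, so the pair does not contain $\top$ and the merge is legitimate. There are fewer than $n$ merges, and each attempt takes $O(n^6)$ tests. □

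**THEOREM 3.** There is a procedure which, given only $\varepsilon$, stops on every chain and returns a policy $f$ and a bounding pair $(w,v)$ with
$$g(f)\le g^*\le w\le g(f)+\varepsilon .$$
It uses $O\big(n^7(\log1/\varepsilon+\log\log H(\varepsilon/5))\big)$ improvement steps and polynomial work.

**PROOF.** Put $\eta=\varepsilon/5$ and begin with $L=\lceil\log1/\varepsilon\rceil$.

**step 1- policy:** set $H=2^{2^L}$. Find $f$ by Theorem 2, with tolerance $\eta$ and $T=H$.

**step 2- discounted bound:** set $\delta=\eta/H$. By Lemma 5, find $u\le u^*+\eta$ in the set $K_1$ of the discounted model on $E$.

**step 3- majorant:** apply Lemma 7 to the model on $E$ with the rows $q_j=P_{ij}(a)$ and the stopping rows $q_\top=u_i$, $q_\bot=1-u_i$. If it returns $z\le g(f)+\varepsilon$, stop with $f$ and $(z,\beta u/\delta)$. Otherwise double $L$ and go to step 1.

In step 3, membership of $z$ in $K_1$ means that $z\ge u$ and $P_i(a)z\le z_i$ for all $i,a$. So a test is again one improvement step. For $v'=\beta u/\delta$ we have
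$$r_i(a)+P_i(a)v'\le u_i/\delta=u_i+v_i'\le z_i+v_i'.$$
Hence any output is correct.

Now let $H>H(\eta)$, and take $h,w,v$ satisfying (13) with $\eta$ in place of $\varepsilon$. For any policy, with data $r$ and $P$, (12) and $v\ge0$ give $r\le w+(I-\beta P)v$. Multiplying by $\delta(I-\beta P)^{-1}$ and using $Pw\le w$, we obtain
$$u^*\le w+\delta v\le w+\eta .$$
So $w+2\eta\ge u$, and $w+2\eta$ belongs to the set $K_1$ of step 3. Its components are at most $\frac12+3\eta<\frac34$, so it is $H$-separated on $E\cup\{\top\}$. Lemma 7 returns
$$z\le w+3\eta\le g(h)+4\eta\le g(f)+\varepsilon,$$
and the procedure stops. By Lemma 6 such an $H$ is reached. A pass takes $O(n^7L)$ steps, and $L$ doubles each time, which gives the count. □

## 7. COUNTER EXAMPLES TO FASTER CONVERGENCE.

Both terms in Theorem 2 are needed. The first example below couples two copies of the parabolic action set from the first example of [5], which Dekker credits to Hordijk.

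**THEOREM 4.** Let $\varepsilon\le\frac18$ and $T\ge\max(1/\varepsilon,8^5)$. Suppose a deterministic procedure achieves (9) on all chains with four states. Then on some such chain, with suitable tie-breaking, it uses at least
$$\max\Big\{\log_9\big\lfloor\tfrac13(\log_8T-2)\big\rfloor,\ \ \lfloor\log_8(1/\varepsilon)\rfloor\Big\}$$
improvement steps.

**PROOF.** Put $\omega=\frac18$. In both examples states 3 and 4 are absorbing. The reward is $\frac12$ in state 3 and 0 elsewhere. Probability not assigned below is that of staying in place.

*First example.* Let $M=\lfloor\frac13(\log_8T-2)\rfloor$. For $k=1,\dots,M$, chain $k$ has the following actions.

| state | actions | transitions |
|---|---|---|
| 1 | $b\in\{0,\omega,\omega^2,\dots,\omega^k\}$ | $P_{12}=b^2,\quad P_{13}=\omega^{M+2}b$ |
| 2 | $c\in\{0,\omega,\omega^2,\dots,\omega^{M+2-k}\}$ | $P_{21}=c,\quad P_{24}=c^2$ |

Put $\rho=\omega^{M+2-k}$ and, for $b>0$, $\lambda=\omega^{M+2}/b\le\rho$. If $b,c>0$, then
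$$g_1=\frac12\cdot\frac{\lambda}{\lambda+c/(1+c)}.$$
The policy $h$ with $b=\omega^k$ and $c=\rho$ has $g_1(h)>\frac14$. Under $h$, each sojourn in state 1 or 2 has mean length at most $8^{2M}$, and ends in absorption with probability at least $\rho/2$. So $\tau(h)\le8^{3M+2}\le T$.

If $b>\omega^k$ and $c>0$, then $\lambda\le\rho/8$ and $c/(1+c)\ge\rho/2$, so $g_1\le\frac1{10}$. If $b=0$ or $c=0$, then $g_1\le\rho/2<\frac1{10}$. Hence (9) forces $b=\omega^k$, and the output identifies $k$.

Fix trial vectors, and break ties towards the smallest parameter. In state 1, both criteria in (1) have the form constant $+\ \alpha b+\alpha'b^2$. Only finitely many values of $b$ occur in the $M$ chains. So their lexicographic ranking is given by a single function $\varphi(b)=\alpha b+\alpha'b^2$, independent of $k$.

- If $\alpha'\ge0$, the answer is $0$ or $\omega$, by convexity.
- If $\alpha'<0$, write $\varphi(b)=|\alpha'|\,b(b_0-b)$. For $b_0\le0$ the answer is 0. Otherwise let $j\ge1$ be least with $\omega^j<b_0$. As $\varphi$ increases on $[0,\omega^{j+1}]$, the answer is $0$, $\omega^j$ or $\omega^{j+1}$.

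The same holds in state 2. So each step has at most nine possible outcomes over all $M$ chains. A procedure using at most $s$ steps has at most $9^s$ outputs, and $9^s\ge M$ follows.

*Second example.* Let $M=\lfloor\log_8(1/\varepsilon)\rfloor$, and let state 2 be absorbing. For digits $d_1,\dots,d_M\in\{1,2\}$ put $p_l=\sum_{j\le l}d_j4^{-j}$. In state 1, action 0 stays in place, and action $l=1,\dots,M$ has
$$P_{13}=\omega^lp_l,\qquad P_{14}=\omega^l(1-p_l).$$
Action $l$ gives $g_1=p_l/2$ and horizon $8^l\le T$. As before, a step ranks the actions by a single function. It gives the score 0 to action 0 and $\omega^l\psi(p_l)$ to action $l$, where $\psi$ is affine and independent of the digits.

At the $l$-th step, $l<M$, we fix $d_l$ so that some maximizer has index at most $l$, whatever the later digits are. We answer with the maximizer of least index. Note that $p_l,\dots,p_M$ lie in $p_{l-1}+4^{-l}[d_l,d_l+\frac23]$.

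- If $\psi$ is nonincreasing, either digit will do.
- If $\psi$ is increasing and its zero is at least $p_{l-1}+\frac{11}6\,4^{-l}$, take $d_l=1$. All later actions then have negative scores.
- Otherwise take $d_l=2$. Then $0<\psi(p_j)\le5\psi(p_l)$ for $j>l$, so action $l$ beats all later ones.

After at most $M-1$ steps, two chains differing only in $d_M$ are consistent with all answers. Their last actions differ, so an action available in both has index less than $M$. In the chain with $d_M=2$, such an action loses at least $4^{-M}>\varepsilon$. Hence at least $M$ steps are needed. □

Adding idle absorbing states extends the theorem to every $n\ge4$. So, for fixed $n\ge 4$ and in the stated range of $\varepsilon$ and $T$, the worst-case number of improvement steps has exact order $\log1/\varepsilon+\log\log T$.

We remark that the first example has three further consequences.

1. Randomization does not remove the term $\log\log T$. Success with probability $\frac12$ on each chain requires $9^s\ge M/2$.
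2. The term $\log\log1/\delta$ in Theorem 1 is needed as well. In the example $u_1(f)\le g_1(f)$ for every $f$, and $u_1(h)>\frac14-\frac1{40}$ when $\delta\,8^{3M+2}\le\frac1{20}$. So a $\frac18$-optimal discounted policy also identifies $k$.
3. Since $M$ is arbitrary, no procedure finds $\frac18$-optimal policies for all four-state chains in a bounded number of steps. Some quantity depending on the chain must therefore enter Theorem 3.

We have not tried to lower the powers of $n$, and we make no claim about finite precision arithmetic.

## REFERENCES

[1] Howard, R.A. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[2] Puterman, M.L. and S.L. Brumelle. "On the convergence of policy iteration in stationary dynamic programming". Math. Oper. Res. 4, 1979.

[3] Hordijk, A. and M.L. Puterman. "On the convergence of policy iteration in finite state undiscounted Markov decision processes: the unichain case". Math. Oper. Res. 12, 1987.

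[4] Golubin, A.Y. "A note on the convergence of policy iteration in Markov decision processes with compact action spaces". Math. Oper. Res. 28, 2003.

[5] Dekker, R. "Counter examples for compact action Markov decision chains with average reward criteria". Stochastic Models 3, 1987, p.357-368.

[6] Bather, J. "Optimal decision procedures for finite Markov chains", Parts I-III. Adv. Appl. Probab. 5, 1973.

[7] Schweitzer, P.J. "On undiscounted Markovian decision processes with compact action spaces". RAIRO Oper. Res. 19, 1985, p.71-86.

[8] Chitashvili, R.Ya. "A controlled finite Markov chain with an arbitrary set of decisions". Theory Probab. Appl. 20, 1975.

[9] Feinberg, E.A. "On controlled finite state Markov processes with compact control sets". Theory Probab. Appl. 20, 1975.

[10] Leizarowitz, A. "An algorithm to identify and compute average optimal policies in multichain Markov decision processes". Math. Oper. Res. 28, 2003.

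[11] Wang, Y. and G. Atia. "Vector Bellman theory for multichain robust average-reward Markov decision processes". arXiv:2609.28792, 2026.

[12] Grötschel, M., L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] Gabow, H.N. "Scaling algorithms for network problems". J. Comput. System Sci. 31, 1985.

[14] Solan, E. "Continuity of the value of competitive Markov decision processes". J. Theoret. Probab. 16, 2003.

[15] Frederiksen, S.K.S. and P.B. Miltersen. "Approximating the value of a concurrent reachability game in the polynomial time hierarchy". Proc. ISAAC, 2013.

[16] Asadi, A. and K. Chatterjee. "The computational complexity of concurrent stochastic games: exact value and approximation". arXiv:2611.30447, 2026.

[17] "Approximating the values of concurrent stochastic games in polynomial time". arXiv:2612.28612, 2026.

[18] "Strongly polynomial linear programming". Preprint, 24 November 2026, as cited in [17].

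[19] Hordijk, A. and L.C.M. Kallenberg. "Linear programming and Markov decision chains". Management Sci. 25, 1979.

[20] Grand-Clément, J., M. Petrik and N. Vieille. "Beyond discounted returns: robust Markov decision processes with average and Blackwell optimality". Preprint, 2023.
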